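# Near-Shortest and K-Shortest Simple Paths in Polylogarithmic Space: Undirected Graphs and Planar Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that short simple $s$-$t$ paths can be enumerated in far less memory than it takes to write down one long path. Let $G$ have $n$ vertices and integer edge lengths between $0$ and $c_{\max}$, and let the input be read-only and the output write-only.

If $G$ is undirected, its $K$ shortest simple paths can be listed, in order, with $O(\log K+\log^2 n)$ words of $O(\log nc_{\max})$ bits. They can also be found in $O(\log^3 n+\log n\log K)$ parallel time, with a number of processors polynomial in $n$ and $K$. If $G$ is directed and planar, we obtain space and parallel time $(\log K)^2(\log nc_{\max})^{O(1)}$, with a number of processors polynomial in $n$, $K$ and $c_{\max}$.

These small-space algorithms take quasi-polynomial time. For undirected graphs, a polynomial-time variant uses $n/2^{\Omega(\sqrt{\log n})}+O(n^{\eta}\log K)$ words, for any fixed $\eta>0$. All the algorithms are deterministic and extend to near-shortest paths.

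**Keywords:** K-shortest paths; near-shortest paths; path enumeration; space complexity; parallel algorithms

## 1. INTRODUCTION

Memory has long been a limiting resource in path enumeration. The classical algorithms for the $K$ shortest simple $s$-$t$ paths, by Yen [23] for directed graphs and by Katoh, Ibaraki and Mine [14] for undirected graphs, store the paths found so far. Carlyle and Wood [7] avoid this by adapting the depth-first search of Byers and Waterman [6], and their space requirement is linear in the size of the graph. This article asks whether even that much is needed. Must an enumeration algorithm be able to hold the path on which it is working?

Let $G=(V,E)$ have $n$ vertices, $m$ edges and integer lengths $0\le c_e\le c_{\max}$. We adopt two abbreviations from [7]. "KSPR" asks for the $K$ shortest simple $s$-$t$ paths, or for all of them if there are fewer. "NSPR" asks for every simple $s$-$t$ path of length at most a cutoff $\bar d=\lfloor(1+\epsilon)L_{\min}\rfloor$, where $L_{\min}$ is the $s$-$t$ distance. A *word* has $O(\log nc_{\max})$ bits. Space bounds exclude the read-only input and the write-only output.

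The algorithms of [7] use $O(m)$ words. Rizzi, Sacomoto and Sagot [18] obtain a better time bound for NSPR in undirected graphs within the same space, and Bauernöppel and Sack [4] treat unit lengths in directed graphs. All of these methods keep the current path and a label for each vertex. They are also sequential, because they extend a path or a list one step at a time. Ruppert [19] finds $K$ shortest paths in polylogarithmic parallel time, but allows repeated vertices. Eppstein and Kurz [11] consider small-space and parallel computation for simple paths, but require bounded treewidth. For undirected graphs or planar directed graphs, we know of no earlier algorithm for KSPR or NSPR that uses sublinear space or polylogarithmic parallel time, even with unit lengths and $n$ paths to be listed.

We obtain both kinds of algorithm for both classes. In particular, when $K$ and $c_{\max}$ are polynomial in $n$, KSPR on these graphs is in NC and can be solved in polylogarithmic space. There are three ingredients:

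1. An algorithm, **ASPLICE**, that joins pieces of known paths and completes each joined piece at both ends. It finishes in $O(\log n)$ rounds, whatever the value of $K$.
2. Methods for computing completions. In undirected graphs this is a known flow problem [22]. In planar directed graphs with $s$ and $t$ on a common face, we express it through difference constraints.
3. A theorem, valid in every directed graph, that each of the $K$ shortest simple paths (with ties suitably broken) is only $O(\log K\log n)$ detours away from the shortest one, through paths no longer than itself. This removes the common-face restriction.

The price is total work: unlike the algorithms of [7], ours are not linear in $K$, and we report no computational tests. We make no algorithmic claim for general directed graphs, where deciding whether a completion exists is NP-complete [13].

Section 2 presents **ASPLICE**. Section 3 applies it to undirected graphs, and Section 4 to planar directed graphs. Section 5 covers NSPR and lower bounds, and Section 6 concludes.

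## 2. SOLVING THE K-SHORTEST-PATHS PROBLEM BY SPLICING

From here on, all paths are simple. We assume that $s\ne t$, that $G$ has no self-loops or parallel edges (antiparallel edges are allowed), and that $K,c_{\max}\ge2$. The length of a path $P$ is $c(P)$, and $P[u,v]$ is its subpath from $u$ to $v$. In an undirected graph, subpaths may be read in either direction.

It is natural to build long paths by joining shorter ones, as in Savitch's algorithm [20]; Agarwal and Ramachandran [1] also build simple paths from stored subpaths, one edge at a time. The difficulty is to decide which pieces to keep. Keeping the best few paths between every pair of vertices does not work.

To see this, take a ladder with $r$ rungs of length 0, whose first rung joins $s$ and $t$. Give length 2 to the edges of the rail through $s$, and length 1 to those of the other rail. There are only $r$ paths from $s$ to $t$. One of them contains the entire rail through $s$, yet $2^{r-1}-1$ shorter paths join the ends of that rail.

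We therefore judge a piece by the best $s$-$t$ path that contains it. If $I$ is a path with at least one edge, a *completion* of $I$ is a shortest $s$-$t$ path having $I$ as a subpath. The subroutine complete$(I)$ returns a completion, or nothing if none exists. For a collection $\mathcal C$ of paths, best$_K(\mathcal C)$ removes duplicates, sorts by length with ties broken lexicographically, and keeps the first $K$ paths, or all of them if there are fewer.

**Algorithm ASPLICE**
DESCRIPTION: Solves KSPR, given a subroutine for completions.
INPUT: A directed or undirected graph $G$, with $s$, $t$, $\mathbf c$ and $K$.
OUTPUT: The $K$ shortest $s$-$t$ paths, in order of length.

```
{
  P_0 ← best_K( { complete(e) : e ∈ E } );
  h ← ⌈log2 n⌉;
  for( j = 1, ..., h ){
     C ← P_{j-1};
     /* I and I' may come from different members; I' may be one vertex. */
     for( all subpaths I and I' of members of P_{j-1} ){
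        if( I ends where I' begins, and II' is a path with an edge )
           { add complete(II') to C; }
     }
     P_j ← best_K( C );
  }
  print( P_h );
}
```

Let $\lambda_j$ be the length of the last member of $\mathcal P_j$ if $|\mathcal P_j|=K$, and let $\lambda_j=\infty$ otherwise. The old list is always among the candidates, so $\lambda_j\le\lambda_{j-1}$. Moreover, every candidate in round $j$ that is shorter than $\lambda_j$ is retained.

**Theorem 1.** *Given a correct subroutine for completions,* **ASPLICE** *solves KSPR. It has $\lceil\log_2 n\rceil+1$ rounds, each making $O(K^2n^4)$ mutually independent calls to that subroutine.*

**Proof.** A path has $O(n^2)$ subpaths, which bounds the number of calls. We prove the following statement by induction on $j$.

> If $P$ is an $s$-$t$ path with $c(P)<\lambda_j$, then every subpath $J$ of $P$ with between $1$ and $2^j$ edges is a subpath of a member of $\mathcal P_j$.

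It suffices to show that round $j$ calls complete$(J)$. That call returns a path containing $J$ of length at most $c(P)<\lambda_j$, and such a path is retained.

For $j=0$, the call is made because $J$ is an edge. For $j\ge1$, write $J=II'$, where both parts have at most $2^{j-1}$ edges and $I$ has at least one. Since $c(P)<\lambda_j\le\lambda_{j-1}$, both parts are subpaths of members of $\mathcal P_{j-1}$. (If $I'$ is a single vertex, it lies on the member that contains $I$.) Hence the call is made.

Finally, take $j=h$ and $J=P$. An $s$-$t$ path that is a subpath of an $s$-$t$ path equals it, so $\mathcal P_h$ contains every $s$-$t$ path shorter than $\lambda_h$. If $\lambda_h=\infty$, it contains all $s$-$t$ paths. Otherwise it consists of $K$ paths of length at most $\lambda_h$, and no omitted path is shorter than $\lambda_h$. ∎

The lists $\mathcal P_j$ never need to be stored. Call a deterministic procedure a *stage* if it reads one string, along with the original input, and writes another. We use the following standard fact.

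**Composition rule.** Suppose that each stage in a chain of $r$ stages uses at most $w$ bits of work space, and that every string involved has length at most $2^w$. Then the chain can be run in $O(rw)$ bits. If $r$ is constant and every stage takes polynomial time, then so does the chain.

Indeed, whenever a stage asks for a symbol of its input, we rerun the preceding stage and discard all of its output except that symbol.

## 3. UNDIRECTED GRAPHS

### 3.1. Computing Completions

In an undirected graph it does not matter which end of $I$ is joined to $s$. This makes completion a flow problem.

**Lemma 1.** *In an undirected graph,* complete$(I)$ *can be computed by a constant number of stages. Two of them compute all-pairs distances in a directed graph with $O(n)$ vertices and positive integer lengths of $O(1)$ words each. The others use $O(1)$ words and polynomial time.*

**Proof.** Let $x$ and $y$ be the ends of $I$. If $s$ or $t$ is an interior vertex of $I$, there is no completion. Otherwise, delete the edges and the interior vertices of $I$. We need two vertex-disjoint paths from $\{s,t\}$ to $\{x,y\}$ of least total length, where a path may be a single vertex.

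Replace each remaining vertex $v$ by an arc $(v^-,v^+)$ of length 0. Replace each edge $uv$ by arcs $(u^+,v^-)$ and $(v^+,u^-)$ of length $c_{uv}$. Join a new source to $s^-$ and $t^-$, and join $x^+$ and $y^+$ to a new sink, by arcs of length 0. Give all arcs capacity 1.

The required paths are carried by a minimum-cost integral flow of value 2. Two shortest augmenting paths produce such a flow, or show that none exists [22]. Before the second augmentation, we discard the vertices that the source could not reach and pass to reduced lengths, which are nonnegative in the residual network.

To extract a shortest path from distances, first replace each length $a$ by $Na+1$, where $N$ is the number of vertices in the network. Lengths become positive, and a path that is now shortest was shortest before. The old distances are recovered by dividing by $N$ and rounding down. Starting at the source, repeatedly take the first arc that begins a shortest path to the sink.

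This walk uses $O(1)$ words. So do building the two networks and tracing the final flow from $s^-$ and $t^-$. ∎

### 3.2. Polylogarithmic Space and Parallel Time

In the parallel bounds, we use a concurrent-read exclusive-write PRAM with unit-cost operations on lengths and indices.

**Theorem 2.** *In an undirected graph with integer lengths in $[0,c_{\max}]$,* **ASPLICE** *solves KSPR in $O(\log K+\log^2 n)$ words of space. It can also be run in $O(\log^3 n+\log n\log K)$ parallel time on $(nK)^{O(1)}$ processors.*

**Proof.** Let $d_i(u,v)$ be the least length of a $u$-$v$ walk with at most $2^i$ edges. Recursive evaluation of

$$d_{i+1}(u,v)=\min_z\,\{d_i(u,z)+d_i(z,v)\}\tag{1}$$

computes distances in $O(\log n)$ words [20].

A round of **ASPLICE** is a constant number of stages. The first writes out the paths $II'$, testing simplicity by comparing all pairs of positions. The stages of Lemma 1 then process these paths one after another. The final stages remove duplicates and sort, finding the rank of each candidate by comparing it with every other.

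All strings have length polynomial in $n$, $K$ and $\log c_{\max}$. Each stage therefore needs $O(\log K)$ bits plus $O(\log n)$ words. There are $O(\log n)$ stages in all, so the composition rule gives $O(\log n\log K)$ bits plus $O(\log^2 n)$ words. This is $O(\log K+\log^2 n)$ words.

In parallel, (1) gives all distances in $O(\log^2 n)$ time, and pointer jumping traces a path in $O(\log n)$ time. The calls in a round run simultaneously. Forming, comparing and ranking the candidates takes $O(\log nK)$ time. Summing over the rounds gives the bound. ∎

### 3.3. Sublinear Space in Polynomial Time

With $O(\log n)$ levels of recomputation, our sequential time bound is only quasi-polynomial in $nKc_{\max}$. To make it polynomial, we use a constant number of levels and a faster distance subroutine. The subroutine is the method of Barnes, Buss, Ruzzo and Schieber [3], adapted to edge lengths.

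**Lemma 2.** *In a directed graph with $N$ vertices and positive integer lengths, where lengths and vertex indices occupy $O(1)$ words, distances can be computed in polynomial time and $N/2^{\Omega(\sqrt{\log N})}$ words.*

**Proof.** Replace each length $a$ by $Na+1$. Let $d(v)$ be the resulting distance from a given source to $v$. Every shortest path to $v$ then has exactly $d(v)\bmod N$ edges; call this number the *depth* of $v$. Set $r=\lceil\sqrt{\log_2N}\rceil$ and $\ell=2^r$.

We first compute the values $d_r(x,y)$ of (1). Divide the vertices into $\ell$ classes of size at most $\lceil N/\ell\rceil$. Given classes $X$ and $Y$ and labels $a(x)$ on $X$, a level-$i$ call returns $\min_{x\in X}\{a(x)+d_i(x,y)\}$ for every $y\in Y$. Level 0 scans the edges. Level $i>0$ tries each middle class $Z$, making one call from $X$ to $Z$ and feeding its result into a call from $Z$ to $Y$. Thus level $r$ makes $O((2\ell)^r)=N^{O(1)}$ calls and uses $O(rN/\ell)$ words.

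Now fix a residue $\rho$ modulo $\ell$, and settle the reachable vertices in increasing order of the pair $(d(v),v)$. Remember the last pair settled. Otherwise, store distances only for the source and for settled vertices whose depth is $\rho$ modulo $\ell$. Define

$$\tau(v)=\min_{x\text{ stored}}\{d(x)+d_r(x,v)\}\ \ge\ d(v).$$

Equality holds for the source. It also holds for any other $v$ that is settled or is next to be settled: all earlier vertices on a shortest path to $v$ are settled, and one of them within $\ell$ edges of $v$ is stored. Hence the next vertex is the one with the least pair $(\tau(v),v)$ exceeding the last pair settled.

For some $\rho$, at most $N/\ell+1$ vertices are stored. Try each $\rho$, abandoning any run that exceeds this limit. ∎

**Theorem 3.** *For every fixed $\eta>0$, KSPR in an undirected graph with integer lengths in $[0,c_{\max}]$ can be solved in time polynomial in $n$, $K$ and $\log c_{\max}$, using $n/2^{\Omega(\sqrt{\log n})}+O(n^\eta\log K)$ words.*

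**Proof.** Let $h=\lceil1/\eta\rceil$ and $b=\lceil n^{1/h}\rceil$, and fix a cutoff $\bar d$. Call a path, read in a given direction, *viable* if it has a completion of length at most $\bar d$. Every subpath of a viable path is viable, provided that it has an edge. Let $\mathcal V_j$ list the viable paths with at most $b^j$ edges, without repetition. We obtain $\mathcal V_0$ by testing the edges.

Each member of $\mathcal V_{j+1}$ is, in exactly one way, a concatenation of at most $b$ members of $\mathcal V_j$ of which all but the last have exactly $b^j$ edges. One stage enumerates these concatenations depth first. Its stack holds indices into $\mathcal V_j$, and it pushes an index only if the resulting concatenation is a viable path. Lemmas 1 and 2 perform this test, reading the concatenation through the stack. Every push outputs a new viable path, and at most $|\mathcal V_j|$ extensions are tested per stack configuration.

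Stop each stage once it has output $Kn^2$ paths. Each stage then takes polynomial time and uses $O(b\log nK)$ bits beyond the space in Lemma 2. Finally, list the distinct completions of the members of $\mathcal V_0,\dots,\mathcal V_h$. All have length at most $\bar d$. There are two cases:

- If no stage was stopped, the list contains every $s$-$t$ path of length at most $\bar d$, because $b^h\ge n$.
- If some stage was stopped, the list contains at least $K$ paths, because a path has fewer than $n^2$ subpaths with an edge, counting both directions.

We can therefore test whether at least $K$ paths meet the cutoff. As in [7], binary search over $[0,nc_{\max}]$ finds the least cutoff $\lambda$ for which they do. (If there is none, the list for $nc_{\max}$ contains all paths.) The list for $\lambda-1$ contains every path shorter than $\lambda$, and the list for $\lambda$ contains at least $K$ paths. Applying best$_K$ to their union solves KSPR.

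Every chain used has $O(h)=O(1)$ stages, so the composition rule gives both bounds. ∎

## 4. PLANAR DIRECTED GRAPHS

In a directed graph, a completion must join $s$ to the start of $I$ and the end of $I$ to $t$. A flow cannot enforce this pairing: it may join $s$ to $t$ and close $I$ into a separate cycle. We first overcome this when $s$ and $t$ share a face, as they do in the test grids of [7], and then reduce the general planar case to that one.

### 4.1. Source and Sink on a Common Face

Call $s$ and $t$ *cofacial* if $G$ remains planar when an edge from $t$ to $s$ is added. Assume that they are, and let $I$ run from $x$ to $y$. If $s$ or $t$ is interior to $I$, there is no completion.

Otherwise, delete the edges and interior vertices of $I$. Add vertices $p$ and $q$, with edges $(t,p)$, $(p,s)$, $(x,q)$ and $(q,y)$ of length 0. The resulting graph $H$ is planar, because $x,q,y$ can be drawn along $I$. Completions of $I$ correspond to shortest simple directed cycles of $H$ through both $p$ and $q$. There is no such cycle if $p$ and $q$ lie in different components, so we may assume that $H$ is connected.

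The cycle consists of a $p$-$q$ path and a $q$-$p$ path. We describe each by integer potentials on the faces, a device used for disjoint paths by Schrijver [21] and by Colin de Verdière and Schrijver [9]. The latter paper minimizes total length when all paths run from one face to another. Here the two paths run in opposite directions, and we use two interleaved potentials.

Fix an embedding of $H$ with $f$ faces. For an integer function $\varphi$ on the faces, let

$$\partial\varphi(e)=\varphi(\text{face to the left of }e)-\varphi(\text{face to the right of }e).$$

By planar duality, the functions $\partial\varphi$ are exactly the integer circulations of $H$, with negative values allowed.

Choose any $p$-$q$ path $\Gamma$, ignoring directions. Let $\gamma(e)$ be $1$ if $\Gamma$ traverses $e$ forward, $-1$ if it traverses $e$ backward, and $0$ otherwise.

The edges at a vertex $v\notin\{p,q\}$ divide a small neighborhood of $v$ into *corners*. For such a corner $\theta$, let $o(\theta)=1$ if $v$ is on $\Gamma$ and $\theta$ lies to the left of $\Gamma$, and let $o(\theta)=0$ otherwise. Put

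$$\hat\varphi(\theta)=\varphi(\text{face containing }\theta)+o(\theta).$$

If $\theta$ and $\theta'$ are the corners at $v$ immediately to the left and right of an edge $e$, then

$$\hat\varphi(\theta)-\hat\varphi(\theta')=\gamma(e)+\partial\varphi(e).\tag{2}$$

Consider the following program in two integer face functions $\varphi$ and $\psi$, where $\alpha=\gamma+\partial\varphi$ and $\beta=-\gamma-\partial\psi$:

$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_e c_e\,(\alpha(e)+\beta(e))\\
\text{subject to}\quad&\alpha(e)\ge0,\quad\beta(e)\ge0&&\text{for every edge }e,\\
&0\le\hat\varphi(\theta)-\hat\psi(\theta')\le1&&\text{for all corners }\theta,\theta'\text{ at the same }v\notin\{p,q\},\\
&|\varphi(F)|\le2f,\quad|\psi(F)|\le2f&&\text{for every face }F.
\end{aligned}\tag{3}
$$

**Lemma 3.** *Every simple directed cycle of $H$ through $p$ and $q$ gives a solution of (3) whose value is the length of the cycle. Conversely, for any solution of (3), the support of $\alpha$ contains a $p$-$q$ path and the support of $\beta$ contains a $q$-$p$ path. Any two such paths form a simple cycle whose length is at most the value of the solution.*

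**Proof.** Let a cycle consist of a $p$-$q$ path $A$ and a $q$-$p$ path $B$, with incidence vectors $\mathbf 1_A$ and $\mathbf 1_B$. Since $\mathbf 1_A-\gamma$ is a circulation, it equals $\partial\varphi$ for some $\varphi$ that vanishes on one face. Adjacent faces differ by at most 2, so $|\varphi|\le2(f-1)$.

Let $\chi$ be 1 on the faces to the left of the cycle and 0 on the others. Then $\partial\chi=\mathbf 1_A+\mathbf 1_B$. Setting $\psi=\varphi-\chi$ gives $\alpha=\mathbf 1_A$, $\beta=\mathbf 1_B$ and $|\psi|\le2f$.

Each $v\notin\{p,q\}$ is missed by $A$ or by $B$. By (2), $\hat\varphi$ or $\hat\psi$ is then constant on the corners at $v$. In the first case, $\hat\varphi(\theta)-\hat\psi(\theta')$ is the value of $\chi$ on the face of $\theta'$. In the second, it is the value of $\chi$ on the face of $\theta$. Hence the corner constraints hold.

Conversely, in any solution, $\alpha$ is a nonnegative integral unit flow from $p$ to $q$, and $\beta$ is such a flow from $q$ to $p$. Their supports therefore contain paths $A$ and $B$, and $c(A)+c(B)$ is at most the value of the solution.

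Suppose that some $v\notin\{p,q\}$ lies on both paths. By (2), neither $\hat\varphi$ nor $\hat\psi$ is constant at $v$. Taking extremes over the corners at $v$, we get

$$\max\hat\varphi-\min\hat\psi\ \ge\ (\min\hat\varphi-\max\hat\psi)+2\ \ge\ 2.$$

This violates a corner constraint. ∎

We solve (3) as a closure problem, in the manner of Picard [16]. We rely on three results from the literature:

- A planar embedding can be computed in logarithmic space [2, 17].
- Whether a bipartite graph has a perfect matching can be decided in NC. This is a recent theorem of Chatterjee, Ghosh, Gurjar, Raj and Thierauf [8]; see also [15].
- Every function in NC can be computed in polylogarithmic space [5].

For our space bounds alone, the earlier quasi-NC matching algorithm of Fenner, Gurjar and Thierauf [12] would suffice.

**Lemma 4.** *If $s$ and $t$ are cofacial,* complete$(I)$ *can be computed in $(\log nc_{\max})^{O(1)}$ parallel time on $(nc_{\max})^{O(1)}$ processors. It can also be computed in $(\log nc_{\max})^{O(1)}$ bits of space.*

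**Proof.** Write all lengths in unary. It suffices to show that the computation is then in NC.

Program (3) has $O(n)$ integer variables $\xi_i\in[-M,M]$, where $M=2f=O(n)$. Its other constraints have the form $\xi_i-\xi_j\le a$. Up to a constant, its objective is $\sum_i w_i\xi_i$, with integers $|w_i|=O(nc_{\max})$.

For $-M<k\le M$, create an element "$\xi_i\ge k$" of weight $w_i$. One further element, TRUE, stands for all such statements with $k\le-M$. Another, FALSE, stands for all those with $k>M$. Give them weights $-W$ and $W$, respectively, where $W=1+4M\sum_i|w_i|$.

For $-M\le k\le M$, draw an arc from "$\xi_i\ge k$" to "$\xi_i\ge k-1$". Also draw an arc from "$\xi_i\ge k$" to "$\xi_j\ge k-a$" for every constraint $\xi_i-\xi_j\le a$. Call a set of elements *closed* if no arc leaves it.

The closed sets that contain TRUE but not FALSE correspond to the solutions of (3), and their weights differ from the objective values by a constant. By the choice of $W$, each of them is lighter than every closed set not of this kind. Thus a lightest closed set either solves (3) or shows that it is infeasible.

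Form a bipartite graph by making $|w|$ copies of each element of weight $w$. Put copies of negative elements on the left and copies of positive elements on the right. Join a left copy to a right copy when the second element is reachable from the first. The least weight of a closed set is then

$$\min_Y\ \bigl(|N(Y)|-|Y|\bigr),\tag{4}$$

where $Y$ ranges over sets of left vertices and $N(Y)$ is the set of their neighbors. Indeed, a closed set weighs at least $|N(Y)|-|Y|$, where $Y$ consists of the copies of its negative elements. Conversely, the elements reachable from those represented in any $Y$ form a closed set of weight at most $|N(Y)|-|Y|$.

By the deficiency form of Hall's theorem, (4) is the size of a maximum matching minus the number of left vertices. That size is found by simultaneous perfect-matching tests, after adding dummy vertices.

The intersection of two lightest closed sets is again lightest, because their union and intersection are closed and have the same total weight as the two sets. Hence there is a unique minimal lightest closed set. An element belongs to it exactly when raising that element's weight by 1 raises the optimum. All these tests can be run simultaneously.

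The remaining tasks are embedding, reachability, and finding $\Gamma$ and the two paths of Lemma 3. All are in NC. ∎

### 4.2. Few Detours Suffice

A *detour* of an $s$-$t$ path $R$ is a path from a vertex $u$ of $R$ to a later vertex $v$ of $R$ that has no edge and no interior vertex on $R$. Its *span* is the set of edges of $R[u,v]$. To *take* the detour is to substitute it for $R[u,v]$, which produces another $s$-$t$ path. The operation is reversible, because $R[u,v]$ is a detour of the new path.

The next theorem does not require planarity. Its proof uses a chain of overlapping detours, a device that goes back to Dirac [10].

**Theorem 4.** *Let $G$ be any directed graph with nonnegative real lengths, and let $Q$ be a shortest $s$-$t$ path. Let $P$ be an $s$-$t$ path such that at most $K$ $s$-$t$ paths have length at most $c(P)$, where $K\ge2$. Then there are $s$-$t$ paths $Q=R_0,R_1,\dots,R_r=P$, with*

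$$r\le\lceil2\log_2K\cdot\ln n\rceil,$$

*such that each has length at most $c(P)$ and each $R_i$ with $i\ge1$ arises from $R_{i-1}$ by taking one detour.*

**Proof.** Let $d'(v)$ be the distance from $v$ to $t$. On $P\cup Q$, the reduced lengths $c(u,v)+d'(v)-d'(u)$ are nonnegative, and they vanish on $Q$. The length of an $s$-$t$ path is $L_{\min}$ plus its reduced length. Hence every $s$-$t$ path in $P\cup Q$ has length at most $c(P)$, and there are at most $K$ such paths.

Let $R\ne Q$ be one of them. Call an edge of $R$ *foreign* if it is not on $Q$, and let $\mu(R)\ge1$ be the number of foreign edges. Cut $Q$ at the vertices that it shares with $R$.

For each foreign edge $e$, some piece of $Q$ begins on the part of $R$ before $e$ and ends on the part after $e$, because $Q$ runs from $s$ to $t$. This piece is not an edge of $R$, since it would then be $e$ itself. It is therefore a detour of $R$ whose span contains $e$.

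Choose an inclusion-minimal family $D_1,\dots,D_k$ of these detours whose spans cover all foreign edges. No span is contained in the union of the others. We can thus number the detours so that both ends of their spans increase along $R$. The spans of $D_i$ and $D_{i+2}$ are disjoint, since otherwise their union would contain the span of $D_{i+1}$.

It follows that $D_1,D_3,D_5,\dots$ have pairwise disjoint spans. Their interiors are also pairwise disjoint, because they are pieces of the path $Q$. Taking any subset of them gives an $s$-$t$ path in $P\cup Q$, and different subsets give different paths. Therefore

$$2^{\lceil k/2\rceil}\le K,\qquad\text{and so}\qquad k\le2\log_2K.$$

Some $D_i$ spans at least $\mu(R)/k$ foreign edges. Taking it gives a path $R'$ in $P\cup Q$ with

$$\mu(R')\le\Bigl(1-\frac1{2\log_2K}\Bigr)\mu(R).$$

Start from $P$, for which $\mu(P)<n$, and repeat this step. After at most $\lceil2\log_2K\cdot\ln n\rceil$ steps, no foreign edge remains, so we have reached $Q$. Reversing the sequence proves the theorem. ∎

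### 4.3. Arbitrary Source and Sink

Let $G$ be planar, and let $u$ precede $v$ on an $s$-$t$ path $R$. Form $G(R,u,v)$ by deleting all edges of $R$ and all vertices of $R$ except $u$ and $v$. The $u$-$v$ paths in this graph are exactly the detours of $R$ from $u$ to $v$. Moreover, $u$ and $v$ are cofacial in it, because an extra edge can be drawn along $R[u,v]$. Thus **ASPLICE** and Lemma 4 find the $K$ shortest of these detours.

**Algorithm ADETOUR**
DESCRIPTION: Solves KSPR in a planar directed graph.
INPUT: A planar directed graph $G$ with an $s$-$t$ path, together with $s$, $t$, $\mathbf c$ and $K$.
OUTPUT: The $K$ shortest $s$-$t$ paths, in order of length.

```
{
  Q ← a shortest s-t path;  P_0 ← { Q };
  T ← ⌈2 log2 K · ln n⌉;
  for( i = 1, ..., T ){
     C ← P_{i-1};
     for( all R ∈ P_{i-1}, and all u preceding v on R ){
        for( all D returned by ASPLICE( G(R,u,v), u, v, c, K ) )
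           { add to C the path obtained from R by taking D; }
     }
     P_i ← best_K( C );
  }
  print( P_T );
}
```

**Theorem 5.** *In a planar directed graph with integer lengths in $[0,c_{\max}]$,* **ADETOUR** *solves KSPR in $(\log K)^2(\log nc_{\max})^{O(1)}$ bits of space. It can also be run in $(\log K)^2(\log nc_{\max})^{O(1)}$ parallel time on $(nKc_{\max})^{O(1)}$ processors.*

**Proof.** Define $\lambda_i$ from $\mathcal P_i$ as in Section 2. Again, $\lambda_i$ is nonincreasing, and candidates shorter than $\lambda_i$ are retained in round $i$. As in Theorem 1, it suffices to show that $\mathcal P_T$ contains every $s$-$t$ path shorter than $\lambda_T$.

We break ties for the analysis only. Number the edges $e_1,\dots,e_m$ with the edges of $Q$ last, and let $c^*(e_j)=c_{e_j}+2^{-j}$. Distinct $s$-$t$ paths have distinct $c^*$-lengths, and $Q$ is shortest under $c^*$. Also, $c^*(R)\le c^*(P)$ implies $c(R)\le c(P)$. Let $\mathcal S$ consist of the first $K$ $s$-$t$ paths under $c^*$, or all of them if there are fewer.

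Suppose that $P\in\mathcal S$ and $c(P)<\lambda_T$. Theorem 4, applied to $c^*$, gives a sequence $Q=R_0,\dots,R_r=P$ with $r\le T$ and

$$c(R_i)\le c(P)<\lambda_T\le\lambda_i.$$

We claim that $R_i\in\mathcal P_i$. This holds for $i=0$. Assume it for $i-1$, and let $D$ be the detour that turns $R_{i-1}$ into $R_i$. If the corresponding call to **ASPLICE** did not return $D$, it would return $K$ detours no longer than $D$. These would give $K$ distinct candidates of length at most $c(R_i)$, contradicting $c(R_i)<\lambda_i$. Hence $R_i$ is a candidate, and it is retained. In particular, $P\in\mathcal P_r$, and $P$ is retained in every later round.

Now suppose that some $s$-$t$ path $P'\notin\mathcal S$ has $c(P')<\lambda_T$. Then $\mathcal S$ consists of $K$ paths of length at most $c(P')$, and we have just shown that they all lie in $\mathcal P_T$. This gives $\lambda_T\le c(P')$, a contradiction. Correctness follows.

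Counting the rounds inside **ASPLICE**, the algorithm has $O(\log K\log^2n)$ rounds. Each consists of $(nK)^{O(1)}$ independent completions, together with list operations like those in the proof of Theorem 2. By Lemma 4, a round takes $O(\log K)+(\log nc_{\max})^{O(1)}$ parallel time, or that many bits of space. Summing the times, and applying the composition rule for space, gives the bounds. ∎

## 5. SOLVING THE NEAR-SHORTEST-PATHS PROBLEM

### 5.1. Reduction to KSPR

Carlyle and Wood solve KSPR through NSPR. Here the reduction goes the other way.

Let the integer cutoff $\bar d$ be given, and suppose that $\kappa\ge1$ paths meet it. Solve KSPR for $K=2,4,8,\dots$, without printing, until the list has fewer than $K$ paths or its last path is longer than $\bar d$. This happens at the first $K>\kappa$, so $K\le2\kappa$. Repeat the last run and print the paths of length at most $\bar d$. All runs reuse the same space. We have shown:

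**Corollary 1.** *For the graph classes and lengths in Theorems 2, 3 and 5, the bounds of those theorems hold for NSPR with $K$ replaced by $2\kappa$, except that parallel times grow by a factor of $O(\log 2\kappa)$. The paths are printed in order of length, and $\kappa$ need not be known in advance.*

### 5.2. Limits on Further Improvement

Two standard observations show how much room remains.

First, a deterministic algorithm that prints $K$ paths and halts must be in a different configuration after printing each of them. It therefore needs $\Omega(\log K)$ bits once $K$ exceeds a suitable polynomial in the input length. The $O(\log K)$ words in Theorem 2 are thus necessary, up to a factor of the word size.

Second, finding even one shortest path in an undirected graph with unit lengths is NL-hard. Take a layered directed graph with $s$ in layer 0 and $t$ in layer $k$. Then $s$ reaches $t$ exactly when their distance, with directions ignored, is $k$. Achieving the space of Theorem 2 together with the time of Theorem 3 would therefore solve directed reachability in polynomial time and polylogarithmic space simultaneously.

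## 6. CONCLUSIONS

An algorithm that enumerates short simple paths need not hold the current path, or a label for every vertex. In undirected graphs and in planar directed graphs, space polynomial in $\log nKc_{\max}$ suffices. The same algorithms place KSPR on these graphs in NC when $K$ and $c_{\max}$ are polynomial in $n$. For undirected graphs, the space is sublinear in polynomial time whenever $\log K\le n^{1-\Omega(1)}$.

The main change from depth-first enumeration lies in the pruning test. The algorithm of [7] asks whether a prefix extends to an acceptable path. We ask this of an arbitrary subpath, which allows the pieces to double in size in every round while their number remains polynomial in $n$ and $K$.

We leave two questions. Can sublinear space be combined with time per path that is polynomial in the input size alone? And can the number of processors in Theorem 5 be made polynomial in $\log c_{\max}$ instead of $c_{\max}$?

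## REFERENCES

[1] U. Agarwal and V. Ramachandran, Finding $k$ simple shortest paths and cycles, arXiv:1512.02157, 2015.

[2] E. Allender and M. Mahajan, The complexity of planarity testing, Inform Comput 189 (2004), 117–134.

[3] G. Barnes, J.F. Buss, W.L. Ruzzo, and B. Schieber, A sublinear space, polynomial time algorithm for directed $s$-$t$ connectivity, SIAM J Comput 27 (1998), 1273–1282.

[4] F. Bauernöppel and J.-R. Sack, Enumerating length-bounded simple paths and cycles in directed graphs with $O(k(n+m))$ delay using edge-consistent node barriers, arXiv:2607.14745, 2026.

[5] A. Borodin, On relating time and space to size and depth, SIAM J Comput 6 (1977), 733–744.

[6] T.H. Byers and M.S. Waterman, Determining all optimal and near-optimal solutions when solving shortest path problems by dynamic programming, Oper Res 32 (1984), 1381–1384.

[7] W.M. Carlyle and R.K. Wood, Near-shortest and K-shortest simple paths, Networks 46 (2005), 98–109.

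[8] A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj, and T. Thierauf, Bipartite matching is in NC, preprint, 2026.

[9] É. Colin de Verdière and A. Schrijver, Shortest vertex-disjoint two-face paths in planar graphs, ACM Trans Algorithms 7 (2011); arXiv:0802.2845.

[10] G.A. Dirac, Some theorems on abstract graphs, Proc London Math Soc (3) 2 (1952), 69–81.

[11] D. Eppstein and D. Kurz, K-best solutions of MSO problems on tree-decomposable graphs, arXiv:1703.02784, 2017.

[12] S. Fenner, R. Gurjar, and T. Thierauf, Bipartite perfect matching is in quasi-NC, arXiv:1601.06319, 2016.

[13] S. Fortune, J. Hopcroft, and J. Wyllie, The directed subgraph homeomorphism problem, Theoret Comput Sci 10 (1980), 111–121.

[14] N. Katoh, T. Ibaraki, and H. Mine, An efficient algorithm for $K$ shortest simple paths, Networks 12 (1982), 411–427.

[15] S. Kopparty and S. Saraf, On the CGGRT criterion for detecting bipartite perfect matchings in NC, arXiv:2607.15554, 2026.

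[16] J.-C. Picard, Maximal closure of a graph and applications to combinatorial problems, Manage Sci 22 (1976), 1268–1272.

[17] O. Reingold, Undirected connectivity in log-space, J ACM 55 (2008), Article 17.

[18] R. Rizzi, G. Sacomoto, and M.-F. Sagot, Efficiently listing bounded length $st$-paths, arXiv:1411.6852, 2014.

[19] E. Ruppert, Finding the $k$ shortest paths in parallel, Algorithmica 28 (2000), 242–254.

[20] W.J. Savitch, Relationships between nondeterministic and deterministic tape complexities, J Comput System Sci 4 (1970), 177–192.

[21] A. Schrijver, Finding $k$ disjoint paths in a directed planar graph, SIAM J Comput 23 (1994), 780–788.

[22] J.W. Suurballe, Disjoint paths in a network, Networks 4 (1974), 125–145.

[23] J.Y. Yen, Finding the $K$ shortest loopless paths in a network, Manage Sci 17 (1971), 712–716.
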